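# Choice Models and Bounded Diversion: Inference on Average Price Effects from Independent Variation within a Single Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demand data often cover many products in few markets. Products in a market compete, so nonparametric inference usually counts markets as the observations. We show that products can be counted instead, without modeling who competes with whom. We need three conditions. Product-level variation is independent and satisfies overlap. Diversion is bounded, meaning that rivals together gain no more than a product loses. Demands satisfy Lyapunov's condition, so that no few products dominate. Bounded diversion follows from regularity or from gross substitutes, and so holds in every random utility model. Under these conditions, with a known assignment distribution and a nondegenerate standard error, we construct asymptotically valid confidence intervals for the average own-price effect from a single market. The estimator need not be asymptotically normal. We prove that its studentized limit laws are centered, monotone, 1-Lipschitz images of a normal variable, and that every such law occurs in a balanced price experiment. This gives a valid 95% multiplier of 2.79; in balanced experiments no multiplier below 2.77 is valid. For the effect with rivals held at their observed features, we prove asymptotic normality in every random utility model satisfying the same conditions, so that 1.96 suffices.

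**Keywords:** Choice Models, Demand Estimation, Diversion, Interference, Isoperimetry

## 1 Introduction

Pricing decisions and policy analyses rest on estimates of how demand responds to price, and on statements about the precision of those estimates. Flexible demand models protect the estimates against misspecification. Their precision is harder to assess, because a change to one product can move the demand for every other product in its market.

Singh, Liu, and Yoganarasimhan (2023) use permutation invariance to fit a demand function with each product in each market as an observation. Their confidence intervals for the average own-price effect, however, use one randomly chosen product per market. In the automobile data of Berry, Levinsohn, and Pakes (1995), a sample of 2,217 product-years thus yields intervals based on 20 observations. With one market, no interval is available. This raises the question of whether products can serve as observations for inference when substitution patterns are unknown.

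In this paper, we show that they can. The restriction that makes this possible is *bounded diversion*: when a product loses customers, its rivals together gain no more than it lost. The restriction says nothing about where the customers go. Competition may be local or global, its pattern may change discontinuously with prices, and consumers need not maximize utility.

Throughout, we also assume that product-level variation is independent across products and that the Riesz weights defining the price effect are known and bounded. Our asymptotic results further require Lyapunov's fourth-moment condition and a nondegenerate standard error. We obtain three results.

First, we give finite-sample bounds on mean squared error that can be estimated from one market (Theorem 1). For the unadjusted estimator, the resulting standard error relative to mean demand is at most a constant times the square root of the Herfindahl index. With $T$ markets of $J$ comparable products, this is of order $(TJ)^{-1/2}$, even if $T=1$.

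Second, we determine the possible limit laws of the estimator around the expected price effect (Theorem 2). They are monotone contractions of a normal law. Every centered law of this kind arises from a permutation-invariant system of gross substitutes, so no central limit theorem is available. We nevertheless obtain valid intervals, and in balanced experiments their 95% multiplier is within half a percent of the smallest valid one.

Third, for the price effect with rivals held at their observed features, we prove a central limit theorem that covers all random utility models (Theorem 3). In a balanced experiment, the standard error amounts to adding $\hat\theta^2/n$ to the usual robust variance, where $\hat\theta$ is the estimate and $n$ is the number of products. Without this term, a nominal 95% interval can have limiting coverage of 83%.

We also extend the intervals to instrumented prices and to weights estimated accurately on separate data. All results concern own-product effects and condition on market-level shocks. A few markets cannot reveal the distribution of such shocks, and we make no claim about cross-price effects.

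## 2 Literature Review

### 2.1 Demand Estimation with Many Products

Berry, Linton, and Pakes (2004) and Armstrong (2016) study asymptotics in the number of products for specified demand models. Lu, Shi, and Tao (2023) allow a nonparametric taste distribution within random coefficients logit. Fully nonparametric work builds on Berry and Haile (2014) and Compiani (2022). Singh et al. (2023) and Monardo (2026) use permutation invariance to make it scale. Our estimator is the debiased score of Chernozhukov, Newey, and Singh (2022), as used by Singh et al., with adjustments restricted to own-product variation. We average it over all products.

### 2.2 Inference under Interference

Our two estimands correspond to the expected and the assignment-conditional treatment effects of Sävje, Aronow, and Hudgens (2021). Their theory counts the pairs of units affected by a common treatment and requires these to be a vanishing fraction of all pairs. Even a single logit market violates this requirement.

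Normal approximations are available under local or decaying interference (Chin, 2018; Leung, 2022), under anonymous interference on graphs with a limiting structure (Li and Wager, 2022; Park and Wager, 2026a), and when interference passes through a fixed number of equilibrium prices (Munro, Kuang, and Wager, 2025). Park and Wager (2026b) develop jackknife variance estimators under interference. Johari et al. (2025) justify naive tests of a zero effect for sign-consistent treatments. We use no network, mean-field limit, or smoothness condition, and we cover nonzero effects.

Our proofs draw on two probabilistic traditions. Theorem 2 adapts the isoperimetric inequality and tensorization argument of Bobkov (1997). Theorem 3 uses Stein's method for conditionally centered sums. Comets and Janžura (1998) treat such sums on lattices. Deb (2025) allows dense interactions and dependent coordinates, given bounds on mixed differences of every order. The general bounds of Chatterjee (2008) and Lachièze-Rey and Peccati (2017) are usually applied by controlling second differences. Bounded diversion controls only first differences, and the argument must work with these.

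## 3 Theory

### 3.1 Choice Models

Index the products in all observed markets by $j=1,\dots,n$. There may be only one market. We condition throughout on market-level information, such as the number of products, the consumer population, and common shocks.

Let $W_j$ collect the features of product $j$ that we treat as random. In a price experiment, $W_j$ is the price and all other features are held fixed. In observational data, $W_j$ may contain the price, the observed characteristics, and the unobserved quality. Demand for product $j$ is $Y_j=Y_j(W)\ge0$, an unknown measurable function of $W=(W_1,\dots,W_n)$.

**Assumption 1 (Independent Variation).** The variables $W_1,\dots,W_n$ are independent.

**Assumption 2 (Bounded Diversion).** One of the following holds.

**(R)** For every $k$ there are functions $Y_j^{-k}$ that do not depend on $w_k$ and satisfy
$$\sum_{j\ne k}|Y_j(w)-Y_j^{-k}(w)|\le Y_k(w).$$

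**(S)** For every $k$ and all $w,w'$ that differ only in coordinate $k$,
$$\sum_{j\ne k}|Y_j(w)-Y_j(w')|\le |Y_k(w)-Y_k(w')|.$$

Both versions follow from familiar axioms when demands, including that for the outside option, sum to a fixed market size. Demand is *regular* if removing a product weakly raises the demand for each remaining alternative (Block and Marschak, 1960). Products are *gross substitutes* if raising one price weakly raises the demand for each other alternative.

**Definition 1 (Random Utility Model).** Each consumer $i$ in a population of finite mass has an outside utility and utilities $u_{ij}(w_j)\in[-\infty,\infty)$. She chooses the best alternative, with ties broken by index. Then $Y_j(w)$ is the mass of consumers who choose $j$.

The joint distribution of the utility functions is unrestricted. The value $-\infty$ represents a product that the consumer overlooks or cannot access.

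**Lemma 1.** *Regular demand satisfies (R). In particular, every random utility model does. Gross substitutes satisfy (S) when each $W_j$ acts on demand only by setting the price of product $j$.*

Proof: See Appendix A.

### 3.2 Endogenous Covariates

When prices are correlated with unobserved quality, we let $W_j$ be an instrument and condition on the unobservables. Under the first stage $p_j=\gamma(X_j,W_j)+\mu_j$ of Singh et al. (2023), Lemma 1 applies whatever the relation between $\mu_j$ and quality. Bounded diversion also survives some forms of equilibrium feedback.

**Lemma 2.** *Suppose products are gross substitutes on a Cartesian product of price ranges. Suppose prices satisfy $p_j=\gamma_j(W_j,Y_j)$, with $\gamma_j$ nondecreasing in $Y_j$. Then any selection of equilibrium quantities $Y(W)$ satisfies (S).*

Proof: See Appendix A.

This covers competitive supply with increasing marginal costs, as well as single-product Bertrand pricing under logit demand. Our intervals then concern the effect of a product's cost shifter on its own equilibrium quantity. The lemma does not cover Bertrand pricing under arbitrary demand.

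### 3.3 Inference

Let $E_j$ denote integration over $W_j$ with the other coordinates fixed. Suppose $W_j$ has law $\nu_j$, and we wish to compare two policies $\nu_j^1$ and $\nu_j^0$ for product $j$. The Riesz weight is $\alpha_j=d(\nu_j^1-\nu_j^0)/d\nu_j$. For example, if an exogenous price has conditional density $f$, a price increase of $\Delta$ corresponds to $\alpha_j=f(p_j-\Delta\mid X_j)/f(p_j\mid X_j)-1$. We take $\alpha_j$ to be a known function of the observed part of $W_j$. Our estimands are
$$\theta(W)=\frac1n\sum_jE_j[\alpha_jY_j],\qquad \theta_0=E\,\theta(W).$$
The first is the average own effect with each product's rivals held at their realized features. The second also averages over the rivals' features.

We estimate both by
$$\hat\theta=\frac1n\sum_jU_j,\qquad U_j=\alpha_j(W_j)Y_j+b_j(W_j),$$
where $b_j$ is any observed adjustment with $Eb_j=0$. The debiased score with a working demand curve $g_j$ has $b_j=g_j(p_j+\Delta)-g_j(p_j)-\alpha_jg_j(p_j)$. The curve may be misspecified, and $b_j=0$ is allowed.

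Suppose $|\alpha_j|\le A$. Choose constants $u_j$ and $h_j$ as forecasts of $U_j$ and $Y_j$, with $h_j=0$ unless (S) holds. Define
$$R_j=(U_j-u_j)^2+A^2(Y_j-h_j)^2.\tag{1}$$
The first term is the usual robust variance contribution. The second pays for competition.

One design permits a smaller choice. A *balanced experiment* is a design in which (S) holds, $W_j$ equals $+1$ (a discount) or $-1$ with equal probability, and $U_j=2W_j(Y_j-h_j)$. There we set $A=2$ and $u_j=0$, and use
$$R_j=4(Y_j-h_j)^2.\tag{2}$$
In either case, put $\hat V=\sum_jR_j$ and $V=E\hat V$. Our standard error is $\sqrt{\hat V}/n$.

Limits are taken along any sequence of designs and demand systems. To state the remaining conditions, define
$$Z_j=Y_j+|b_j|+|u_j|+|h_j|,\qquad C^2=\sum_jEZ_j^2,\qquad \delta^4=C^{-4}\sum_jEZ_j^4 .$$

**Assumption 3 (Overlap and No Dominant Products).** There are fixed constants $A,c_0>0$ such that $|\alpha_j|\le A$ and $V\ge c_0C^2>0$. Moreover, $\delta\to0$.

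The requirement $\delta\to0$ is the Lyapunov condition one would impose on independent observations. For products of comparable size, $\delta$ is of order $n^{-1/4}$. The lower bound on $V$ is automatic when $b_j=u_j=h_j=0$.

**Theorem 1.** *Under Assumptions 1 and 2, with $|\alpha_j|\le A$ and $C<\infty$, we have $E\hat\theta=\theta_0$ and*
$$E(\hat\theta-\theta(W))^2\le \frac{V}{n^2},\qquad E(\hat\theta-\theta_0)^2\le\frac{2V}{n^2}.$$
*If Assumption 3 also holds, then $\hat V/V\to1$ in probability.*

Proof: See Appendix B.1.

Without adjustments, $\hat V\le2A^2\sum_jY_j^2$. The standard error divided by mean demand is then at most $A\sqrt{2\,\mathrm{HHI}}$, where $\mathrm{HHI}=\sum_jY_j^2/(\sum_jY_j)^2$. The inverse Herfindahl index therefore plays the role of the sample size.

Our main result describes the distribution of the error. Let $N$ be standard normal, with distribution function $\Phi$ and density $\varphi$. Let $\mathcal L$ be the set of nondecreasing 1-Lipschitz functions $L$ with $EL(N)=0$. For a level $a\in(0,1)$, put
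$$z_a=\Phi^{-1}(1-a/2),\qquad \kappa_a=z_a\Phi(z_a)+\varphi(z_a).$$

**Theorem 2.** *Let $\hat X=n(\hat\theta-\theta_0)/\sqrt{2\hat V}$.*

*(i) Under Assumptions 1–3, $\hat X$ is tight, and each subsequential limit has the law of $L(N)$ for some $L\in\mathcal L$.*

*(ii) Under Assumptions 1–3,*
$$\liminf\ P\Big(|\hat\theta-\theta_0|\le \kappa_a\sqrt{2\hat V}/n\Big)\ge1-a .$$

*(iii) For every $L\in\mathcal L$, there is a sequence of single-market balanced experiments along which $\hat X$ converges in law to $L(N)$. They satisfy Assumptions 1–3, and demand is a permutation-invariant system of gross substitutes.*

Proof: See Appendix B.2.

At the 95% level, $z_a\approx1.960$ and $\kappa_a\approx1.969$. Part (ii) shows that $\sqrt2\kappa_a<2.79$ standard errors suffice. Part (iii), with $L(x)=x$, shows that $\sqrt2z_a>2.77$ are necessary in balanced experiments. Non-normality thus costs almost nothing once the scale is chosen correctly.

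For $\theta(W)$, random utility restores normality and removes the factor $\sqrt2$. Without random utility, the same is true of a nearby estimand. Let $W^\varepsilon$ be obtained from $W$ by redrawing each coordinate independently with probability $\varepsilon$, and put $\theta_\varepsilon(W)=E[\theta(W^\varepsilon)\mid W]$. Write $d_W$ for the Wasserstein-1 distance.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\delta\le1$. There is a constant $K$, depending only on $A$ and $c_0$, with the following properties.*

*(i) In every random utility model, for some $\sigma^2\le V$,*
$$d_W\big(n(\hat\theta-\theta(W)),\,\sigma N\big)\le K\delta^{1/15}\sqrt V .$$

*(ii) For every demand system and every $\varepsilon\in(0,1]$, for some $\sigma^2\le V$,*
$$d_W\big(n(\hat\theta-\theta_\varepsilon(W)),\,\sigma N\big)\le K\big(\varepsilon^{1/2}+\delta^{1/3}\varepsilon^{-2}\big)\sqrt V .$$

*Hence $\hat\theta\pm z_a\sqrt{\hat V}/n$ has asymptotic coverage at least $1-a$ for $\theta(W)$ in case (i). It has the same coverage for $\theta_\varepsilon(W)$ in case (ii), provided $\varepsilon\to0$ and $\delta/\varepsilon^6\to0$.*

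Proof: See Appendix B.3. We have not optimized the exponents.

The proof of Theorem 2(i)–(ii) concerns $\sum_j(U_j-EU_j)$ and does not use $Eb_j=0$. This gives two extensions.

**Corollary 1.** *Use the variance formula (1).*

*(i) Suppose $p_j$ is a function of $W_j$ and $\sum_jE[\alpha_jp_j]\ne0$. Let $\beta_0=\sum_jE[\alpha_jY_j]/\sum_jE[\alpha_jp_j]$. For each $\beta$, form $U_j(\beta)$ and $\hat V(\beta)$ with $b_j-\beta\alpha_jp_j$ in place of $b_j$. If Assumptions 1–3 hold at $\beta_0$, then*
$$\Big\{\beta:\ \Big|\sum_jU_j(\beta)\Big|\le\kappa_a\sqrt{2\hat V(\beta)}\Big\}$$
*covers $\beta_0$ with asymptotic probability at least $1-a$.*

*(ii) Suppose the weights and adjustments are estimated on independent data. If, conditional on those data, Assumptions 1–3 hold for the estimated scores and $\sum_jEU_j-n\theta_0=o(\sqrt V)$, then Theorem 2(ii) remains valid.*

Part (i) holds because $\sum_jEU_j(\beta_0)=0$. Consider a binary instrument that acts only through own price and moves all prices in the same direction. Then $\beta_0$ is a weighted average of own-price slopes, as in Angrist, Graddy, and Imbens (2000).

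Part (ii) follows from Slutsky's lemma. For the debiased score, the bias is $\sum_jE[(\hat\alpha_j-\alpha_j)(\bar g_j-\hat g_j)]$, where $\bar g_j$ is the regression of $Y_j$ on the observed part of $W_j$. The requirement is therefore the usual condition on a product of estimation errors.

## 4 Estimation Procedure

- **Stage 0 (Weights).** Obtain $\alpha_j$ and $A$ from the assignment distribution or from separate data.
- **Stage 1 (Forecasts).** Choose $b_j$, $u_j$, and $h_j$ using fixed characteristics or separate data. Any predictive model can be used, including a permutation-invariant network evaluated at fixed reference values of the rivals' features.
- **Stage 2 (Estimation).** Compute $\hat\theta$ and $\hat V$ from all products in all markets.
- **Stage 3 (Intervals).** At the 95% level, report $\hat\theta\pm2.79\sqrt{\hat V}/n$ for $\theta_0$. Under random utility, report $\hat\theta\pm1.96\sqrt{\hat V}/n$ for $\theta(W)$.

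A balanced experiment needs no separate data. Suppose Assumption 3 holds with $h_j=E\bar Y$, where $\bar Y$ is mean demand. The Efron–Stein inequality and (B2) below give $\bar Y-E\bar Y=O_p(C/n)$. Using $\bar Y$ as the forecast therefore changes $n\hat\theta$ by $O_p(C/\sqrt n)$ and $\hat V$ by $O_p(C^2/n)$. Both changes are negligible.

The standard error becomes $2s/\sqrt n$, where $s^2$ is the pooled sample variance of demand. Splitting $s^2$ into its within-group and between-group parts shows that $4s^2/n$ is, to first order, the usual robust variance plus $\hat\theta^2/n$.

## 5 Examples

### 5.1 Close Substitutes

Arrange the products in pairs $\{j,j'\}$ that the researcher does not observe. Each pair serves a mass 4 of consumers, who buy the cheaper product and split evenly at equal prices. This is a random utility model, and in a balanced experiment $Y_j=2+W_j-W_{j'}$.

Take $h_j=2$. Then $\theta(W)=\theta_0=2$ and
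$$n(\hat\theta-2)=-4\sum_{\text{pairs}}W_jW_{j'}.$$
The variance is $8n=V$. So the first bound in Theorem 1 is attained, and the multiplier in Theorem 3 cannot be lowered. On the same scale, the usual robust variance is asymptotic to $4n$. Its nominal 95% interval has limiting coverage $P(|N|\le1.96/\sqrt2)\approx0.83$.

### 5.2 A Poisson Limit without Random Utility

Bounded diversion alone does not give the normal approximation in Theorem 3(i). Let $m=2^q-1$, and form $m+1$ blocks of $m$ products. In each block fix a Hamming code, so that every point of $\{-1,1\}^m$ is within distance one of exactly one codeword. Let $e_j$ indicate that flipping $W_j$ would turn the block of $j$ into a codeword. Set $Y_j=3+(2+e_j)W_j$ and $h_j=3$.

At most one $e_j$ per block is nonzero. A flip therefore changes own demand by at least 4 and the rivals' demands by at most 2 in total, so (S) holds.

Let $Q$ count the blocks that are codewords. Then $n\hat\theta=4n+2(m+1-Q)$ and $n\theta(W)=4n+(m+1-Q)+mQ$. Hence
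$$n(\hat\theta-\theta(W))=(m+1)(1-Q),\qquad Q\sim\mathrm{Binomial}\big(m+1,\tfrac1{m+1}\big).$$
Since $n=m(m+1)$, the error $\sqrt n(\hat\theta-\theta(W))$ converges in law to $1-\mathrm{Poisson}(1)$.

## 6 Conclusion

Competition makes the demands in a market dependent, but bounded diversion limits the total effect that any one product has on the rest. With independent product-level variation, overlap, and no dominant products, this limit is enough for inference on average own-price effects from a single market. The resulting intervals have the same order of length as they would with independent demands, although they can be conservative in a given demand system. Dependent price assignments and general oligopoly pricing remain open.

## Appendix A: Bounded Diversion in Traditional Choice Models

**Proof of Lemma 1.** Let $Y_j^{-k}$ be demand after product $k$ is removed. Under regularity, the gains of the remaining products and of the outside option are nonnegative and sum to $Y_k$. This gives (R). A random utility model is regular, because a best alternative stays best when another is removed. Under gross substitutes, raising $p_k$ produces nonnegative gains that sum to the loss of product $k$. This gives (S). ∎

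**Proof of Lemma 2.** We compare total demand over sets of products, as in Berry, Gandhi, and Haile (2013). Let $\Delta$ denote the change in equilibrium when only $w_k$ changes. For $j\ne k$, the supply relation gives $\Delta p_j\ge0$ if $\Delta Y_j>0$, and $\Delta p_j\le0$ otherwise.

Let $G$ contain the products $j\ne k$ with $\Delta Y_j>0$, and also $k$ if $\Delta p_k>0$. Prices weakly rise on $G$ and weakly fall off $G$. First raise the prices in $G$. Each product off $G$ weakly gains, as does the outside option, so total demand on $G$ weakly falls. Then lower the prices off $G$. Each product in $G$ weakly loses, as does the outside option, so total demand for the products off $G$ weakly rises. Therefore
$$\sum_{j\in G}\Delta Y_j-\sum_{j\notin G}\Delta Y_j\le0 .$$
The left side equals $\sum_{j\ne k}|\Delta Y_j|\pm\Delta Y_k$, which proves (S). ∎

## Appendix B: Proof of Main Results

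Write $D_k=1-E_k$, $\operatorname{Var}_kf=E_k(D_kf)^2$, and $\operatorname{sd}_kf=(\operatorname{Var}_kf)^{1/2}$. Let $\|\cdot\|$ be the $L^2$ norm. Let $W^{(k)}$ be $W$ with coordinate $k$ replaced by an independent copy, and put $\Delta_kf=f(W)-f(W^{(k)})$. Then $D_kf=E[\Delta_kf\mid W]$. The letter $K$ denotes constants that depend only on $A$ and $c_0$, and subscripts indicate further dependence. Put
$$H=\sum_jU_j=n\hat\theta,\qquad F=\sum_jD_jU_j=n(\hat\theta-\theta(W)).$$

We use the Efron–Stein (1981) inequality $\operatorname{Var}f\le\sum_k\|D_kf\|^2$. We also use a standard bound for discrete divergences (cf. Decreusefond and Halconruy, 2019):
$$\Big\|\sum_jD_jf_j\Big\|^2\le\sum_{j,k}\|D_kf_j\|^2.\tag{B1}$$
It holds because the $D_k$ are commuting orthogonal projections, so that
$$\langle D_jf_j,D_kf_k\rangle=\langle D_jD_kf_j,D_jD_kf_k\rangle\le\tfrac12\big(\|D_kf_j\|^2+\|D_jf_k\|^2\big).$$

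Suppose $w$ and $w'$ differ only in coordinate $k$. Either version of Assumption 2 bounds $\sum_{j\ne k}|Y_j(w)-Y_j(w')|$ by $Y_k(w)+Y_k(w')$. Hence each of the families $f_j=Y_j-h_j$, $f_j=U_j-u_j$, and $f_j=Z_j$ satisfies
$$|f_j|\le KZ_j,\qquad\sum_j|f_j(w)-f_j(w')|\le K\big(Z_k(w)+Z_k(w')\big).\tag{B2}$$

### B.1 Proof of Theorem 1

**Lemma B1.** *For every $k$, we have $\sum_j\operatorname{Var}_kU_j\le E_kR_k$ and $\operatorname{Var}_kH\le2E_kR_k$.*

*Proof.* Let $q_k$ be the larger of $\sum_{j\ne k}\operatorname{Var}_kU_j$ and $\operatorname{Var}_k(\sum_{j\ne k}U_j)$. Both claims follow from
$$\operatorname{Var}_kU_k+q_k\le E_kR_k.$$

Under (S), $\sum_{j\ne k}|\Delta_kU_j|\le A|\Delta_kY_k|$. A variance is half the mean squared difference of two independent copies. Thus $q_k\le A^2\operatorname{Var}_kY_k\le A^2E_k(Y_k-h_k)^2$.

Under (R), for $j\ne k$, the score $U_j$ differs from $\alpha_j(Y_j-Y_j^{-k})$ by a term that does not depend on $W_k$. Bounding variances by second moments gives $q_k\le A^2E_kY_k^2$.

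Since $\operatorname{Var}_kU_k\le E_k(U_k-u_k)^2$, the claim follows for (1). For (2), write $Y_k-h_k=x+yW_k$, where $x$ and $y$ do not depend on $W_k$. Then $\operatorname{Var}_kU_k=4x^2$, $q_k\le4y^2$, and $E_kR_k=4(x^2+y^2)$. ∎

Lemma B1 and (B1) give $\|F\|^2\le V$. Lemma B1 and Efron–Stein give $\operatorname{Var}H\le2V$. Unbiasedness is immediate. The last claim of Theorem 1 follows from the next lemma.

**Lemma B2.** *Let $\bar V=\sum_kE_kR_k$. If $\delta\le1$, then*
$$\Big\|\sum_jZ_j^2\Big\|\le KC^2,\qquad\|\hat V-V\|+\|\bar V-V\|\le K\delta C^2 .$$

*Proof.* Let $M=\max_jZ_j$, so that $\|M^2\|\le\delta^2C^2$. Let primes denote evaluation at $W^{(k)}$. For each family in (B2),
$$\sum_j|\Delta_k(f_j^2)|\le K(M+M')(Z_k+Z_k').$$
If $Z_k\ge Z_k'$, then (B2) gives $M'\le M+KZ_k\le KM$. The other case is symmetric. So the right side is at most $K(MZ_k+M'Z_k')$. With $x=\|\sum_jZ_j^2\|<\infty$, we obtain
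$$\sum_kE\Big(\sum_j|\Delta_k(f_j^2)|\Big)^2\le K\,E\Big[M^2\sum_kZ_k^2\Big]\le K\delta^2C^2x .$$

Taking $f_j=Z_j$ and applying Efron–Stein gives $x^2\le C^4+K\delta^2C^2x$. Hence $x\le KC^2$. The other two families now give
$$\sum_kE\Big(\sum_j|\Delta_kR_j|\Big)^2\le K\delta^2C^4.$$
The left side bounds $\operatorname{Var}\hat V$ by Efron–Stein. It also bounds $\|\hat V-\bar V\|^2=\|\sum_jD_jR_j\|^2$ by (B1). ∎

### B.2 Proof of Theorem 2

Let $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. On $(0,1)$ it is smooth and satisfies $I''=-1/I$. The next lemma is Bobkov's inequality, with a remainder that allows arbitrary coordinate laws.

**Lemma B3.** *If $f(W)$ takes values in $[\rho,1-\rho]$ for some $\rho>0$, then*
$$I(Ef)\le E\Big(I(f)^2+\sum_k\operatorname{Var}_kf\Big)^{1/2}+K_\rho\sum_kE|D_kf|^3 .$$

*Proof.* First let $n=1$. Put $\mu=Ef$, $s^2=\operatorname{Var}f$, and $m_3=E|f-\mu|^3$. Then $m_3\ge s^3\ge s^4$. Taylor's theorem gives
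$$EI(f)\ge I(\mu)-\frac{s^2}{2I(\mu)}-K_\rho m_3 .$$
For $y>0$ we have $\sqrt{y^2+s^2}\ge y+s^2/(2y)-s^4/(8y^3)$. Also, $1/I$ is bounded and Lipschitz on $[\rho,1-\rho]$. Therefore
$$E\sqrt{I(f)^2+s^2}\ge EI(f)+\frac{s^2}{2I(\mu)}-K_\rho m_3 .$$
Combining the two displays proves the case $n=1$. Fix the resulting constant $K_\rho$.

For the induction step, apply the claim to $\bar f=E_nf$, a function of $n-1$ coordinates. The case $n=1$ gives
$$I(\bar f)\le E_n\sqrt{I(f)^2+\operatorname{Var}_nf}+K_\rho E_n|D_nf|^3 .$$
For $k<n$, Minkowski's inequality gives $\operatorname{sd}_k\bar f\le E_n\operatorname{sd}_kf$, and Jensen's inequality gives $E|D_k\bar f|^3\le E|D_kf|^3$. Substitute these bounds. The triangle inequality moves the remainder outside the Euclidean norm, and convexity then moves $E_n$ outside it. This proves the claim with the same constant. ∎

**Part (i).** Let $X=(H-EH)/\sqrt{2V}$. By Theorem 1, $EX=0$ and $EX^2\le1$, and $X$ has the same subsequential limits as $\hat X$. Let $X_\infty$ be one of them. Uniform integrability gives $EX_\infty=0$.

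By (B2) and Cauchy–Schwarz,
$$\sum_kE|\Delta_kX|^4\le K\delta^4,\qquad\sum_kE|\Delta_kX|^3\le K\delta^2 .$$
By Lemmas B1 and B2, $\sum_k\operatorname{Var}_kX\le\bar V/V$, and $\bar V/V\to1$ in $L^2$.

Let $\psi$ be smooth, with two bounded derivatives and values in $[\rho,1-\rho]$. Expanding $\psi(X(W^{(k)}))$ around $X(W)$ gives
$$\operatorname{sd}_k\psi(X)\le|\psi'(X)|\operatorname{sd}_kX+K_\psi\big(E[(\Delta_kX)^4\mid W]\big)^{1/2}.$$
The Euclidean norm over $k$ of the last terms has expectation at most $K_\psi\delta^2$. Apply Lemma B3 to $f=\psi(X)$ and pass to the limit. We obtain
$$I(E\psi(X_\infty))\le E\sqrt{I(\psi(X_\infty))^2+\psi'(X_\infty)^2}.\tag{B3}$$
Replacing $\psi$ by $\rho+(1-2\rho)\psi$ and letting $\rho\to0$ extends (B3) to functions with values in $[0,1]$.

Take $\psi(x)=\Phi((t-x)/s)$ with $s>0$. Then $G_s(t)=E\psi(X_\infty)$ is the distribution function of $X_\infty+sN$, with $N$ independent of $X_\infty$. Inequality (B3) becomes $I(G_s)\le\sqrt{1+s^2}\,G_s'$. Equivalently,
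$$(\Phi^{-1}\circ G_s)'\ge(1+s^2)^{-1/2}.$$
Thus $L_s=G_s^{-1}\circ\Phi$ is increasing and $\sqrt{1+s^2}$-Lipschitz, and $L_s(N)$ has distribution function $G_s$. Since $EL_s(N)=0$, the values $L_s(0)$ stay bounded as $s\to0$. By Arzelà–Ascoli, a subsequence converges locally uniformly to a nondecreasing 1-Lipschitz function $L$. Then $L(N)$ has the law of $X_\infty$, so $L\in\mathcal L$.

**Part (ii).** For $L\in\mathcal L$ and $t<z_a$,
$$L(t)=E[L(t)-L(N)]\le E(t-N)_+<E(z_a-N)_+=\kappa_a .$$
Hence $P(L(N)\ge\kappa_a)\le a/2$. Applying this to $x\mapsto-L(-x)$ bounds the lower tail in the same way. The set $\{|x|\ge\kappa_a\}$ is closed, so part (i) and the portmanteau theorem give $\limsup P(|\hat X|\ge\kappa_a)\le a$.

**Part (iii).** Fix $L\in\mathcal L$ and put $L_0=L-L(0)$. The functions $L_0(x)$ and $x-L_0(x)$ are both nondecreasing and bounded in absolute value by $|x|$. Let $S=\sum_jW_j$, and let $x$ be $S/\sqrt n$ truncated to $[-n^{1/6},n^{1/6}]$. With $\lambda=1-n^{-1/4}$, set $h_j=3$ and
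$$Y_j=\begin{cases}3-2\lambda n^{-1/2}L_0(x),&W_j=+1,\\[2pt] 1-2\lambda n^{-1/2}\big(x-L_0(x)\big),&W_j=-1.\end{cases}$$
For large $n$ these demands lie in $[0,4]$, so we may take the market size to be $4n$. They are invariant to permutations of the rivals.

Suppose product $k$ receives a discount. Then $x$ rises by at most $2/\sqrt n$, and every rival weakly loses. If $x$ changes at all, at most $n/2+n^{2/3}$ rivals have either price. Their total loss is therefore at most $2\lambda(1+2n^{-1/3})$. Product $k$ gains at least $2-4n^{-1/3}$, which is larger when $n$ is large. So the outside option also weakly loses, and the products are gross substitutes.

The $Z_j$ are bounded above and away from zero, and $\hat V/n\to8$ in $L^1$. Hence Assumption 3 holds. Since $(n\pm S)/2$ products have $W_j=\pm1$,
$$\frac H2=n-S+\lambda\sqrt n\,\big(x-2L_0(x)\big)-\frac{\lambda Sx}{\sqrt n}.$$
It follows that $(H-2n)/\sqrt n+4L_0(S/\sqrt n)\to0$ in $L^1$. By the central limit theorem and uniform integrability, $\hat X$ converges in law to $-L(N)$. Running the construction with $x\mapsto-L(-x)$ gives the law of $L(N)$. ∎

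### B.3 Proof of Theorem 3

We begin with a normal approximation that needs only first differences.

**Lemma B4.** *Let $\zeta_1,\dots,\zeta_n$ be functions of $W$ with $E_j\zeta_j=0$. Let $0\le\Lambda_k\le\Lambda\in L^4$ be functions of $W$, and let $r\ge1$. Suppose that:*

*(a) $\sum_j|\zeta_j(w)-\zeta_j(w')|\le\Lambda_k(w)+\Lambda_k(w')$ whenever $w$ and $w'$ differ only in coordinate $k$;*

*(b) $E_j\Lambda_k^2\le r^2\Lambda_k^2$ and $E_j\Lambda^2\le r^2\Lambda^2$ for all $j$ and $k$.*

*Put $S=\sum_j\zeta_j$, $\sigma=\|S\|$, and $B=\big(E\sum_k\Lambda_k^2\big)^{1/2}\big(E[\Lambda^2\sum_k\Lambda_k^2]\big)^{1/2}$. Then $d_W(S,\sigma N)^3\le Kr^6B$ for an absolute constant $K$.*

*Proof.* Let $g'$ be bounded and 1-Lipschitz, and put $G=g'(S)$. Integrating (a) and using (b) shows that
$$\sum_k|D_j\zeta_k|,\quad|\zeta_j|,\quad|D_jS|,\quad|D_jG|\quad\text{are each at most }2r\Lambda_j.\tag{B4}$$
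Cauchy–Schwarz gives $E[\Lambda\sum_j\Lambda_j^2]\le B$.

*Step 1: a Stein identity.* Since $E[\zeta_jg(E_jS)]=0$, Taylor's theorem and (B4) give
$$E[Sg(S)]=\sum_jE\big[\zeta_j\big(g(S)-g(E_jS)\big)\big]=\sum_{j,k}E[G\,\zeta_jD_j\zeta_k]+O(r^3B).$$
We have $|G-E_jE_kG|\le|D_jG|+E_j|D_kG|\le4r^2\Lambda$. Replacing $G$ by $E_jE_kG$ in term $(j,k)$ therefore costs $O(r^4B)$ in total. The operator $E_jE_k$ is self-adjoint, and $E_j(\zeta_jD_j\zeta_k)=E_j(\zeta_j\zeta_k)$. Hence
$$E[Sg(S)]=E[G\Psi]+O(r^4B),\qquad\Psi=\sum_{j,k}E_jE_k(\zeta_j\zeta_k).$$
Note that $E\Psi=\sigma^2$. It remains to bound $\operatorname{Cov}(G,\Psi)$.

*Step 2: differences of $\Psi$.* Fix $l$, and let primes denote evaluation at $W^{(l)}$. Put $\eta_j=\zeta_j-\zeta_j'$ and $s_k=\zeta_k+\zeta_k'$. The terms of $\Psi$ with $j=l$ or $k=l$ do not depend on $W_l$. The remaining sum is symmetric in $j$ and $k$, so
$$\Psi-\Psi'=\sum_{j,k\ne l}E_jE_k(\eta_js_k)=\sum_{j,k\ne l}E_jE_k(\eta_jD_js_k).$$
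The second equality uses $E_j\eta_j=0$ for $j\ne l$. Each factor is now a first difference. By (a) and (B4),
$$\sum_{j,k\ne l}|\eta_j|\,|D_js_k|\le2r(\Lambda_l+\Lambda_l')(\Lambda+\Lambda').$$
By (b) and Cauchy–Schwarz, the conditional expectation of the right side given $W$ is at most $8r^3\Lambda_l\Lambda$.

*Step 3: the covariance.* Let $G_l=E[D_lG\mid W_1,\dots,W_l]$. These are the martingale differences of $G$, and $E_lG_l=0$. Thus
$$\operatorname{Cov}(G,\Psi)=\sum_lE\big[G_l\,\Delta_l\Psi\big].$$
Put $\bar\Lambda_l=E[\Lambda_l\mid W_1,\dots,W_l]$. Conditional expectations over coordinates commute, so (B4) and (b) give $E_jE_k|G_l|\le2r^3\bar\Lambda_l$ for all $j$ and $k$. Insert the formula from Step 2, take absolute values, and move $E_jE_k$ onto $|G_l|$. This yields
$$|\operatorname{Cov}(G,\Psi)|\le16r^6\sum_lE[\bar\Lambda_l\Lambda_l\Lambda]\le16r^6B .$$

*Step 4: conclusion.* We have shown that $|E[Sg(S)]-\sigma^2Eg'(S)|\le Kr^6B$. The case $\sigma=0$ is trivial. For $\sigma>0$ and 1-Lipschitz $f$, the equation
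$$\sigma^2g'(x)-xg(x)=f(x)-Ef(\sigma N)$$
has a solution whose derivative is bounded and $2/\sigma^2$-Lipschitz (Chen, Goldstein, and Shao, 2011, Lemma 2.4, rescaled). Hence $d_W(S,\sigma N)\le Kr^6B/\sigma^2$. Multiplying by the square of the trivial bound $d_W(S,\sigma N)\le2\sigma$ completes the proof. ∎

We cannot apply this lemma to $D_jU_j$ directly. Each $E_jU_j$ evaluates demand in a different counterfactual market, and bounded diversion does not control sums across such markets. Smoothing repairs this.

Let $P=\prod_k\big((1-\varepsilon)+\varepsilon E_k\big)$ be the noise operator (O'Donnell, 2014), so that $Pf=E[f(W^\varepsilon)\mid W]$. It multiplies the degree-$m$ part of the Hoeffding decomposition by $(1-\varepsilon)^m$, while $\sum_kD_k$ multiplies that part by $m$. Since $(1-(1-\varepsilon)^m)^2\le\varepsilon m$,
$$\|f-Pf\|^2\le\varepsilon\sum_k\|D_kf\|^2.\tag{B5}$$

**Lemma B5.** *With $\sigma=\|PF\|\le\sqrt V$, we have $d_W(PF,\sigma N)\le K\delta^{1/3}\varepsilon^{-2}C$.*

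*Proof.* Put $\zeta_j=D_jPU_j$, so that $\sum_j\zeta_j=PF$. Let $P_{-k}$ and $P_{-jk}$ denote $P$ with the indicated factors omitted.

Fix $w$ and $w'$ that differ only in coordinate $k$. Let $\eta_j=U_j(w_k,\cdot)-U_j(w_k',\cdot)$, a function of the other coordinates. The difference $\zeta_j(w)-\zeta_j(w')$ equals $(1-\varepsilon)P_{-k}\eta_k$ if $j=k$. It equals $(1-\varepsilon)D_jP_{-k}\eta_j$ if $j\ne k$. In the latter case, $D_jP_{-k}=(1-\varepsilon)(1-E_j)P_{-jk}$, so
$$|D_jP_{-k}\eta_j|\le(1-\varepsilon)(1+E_j)P_{-jk}|\eta_j|\le\varepsilon^{-1}P_{-k}|\eta_j| .$$
The operator on the right no longer depends on $j$, so we can sum over $j$ inside it. Using (B2) and $(1-\varepsilon)P_{-k}Z_k\le PZ_k$, we get
$$\sum_j|\zeta_j(w)-\zeta_j(w')|\le K\varepsilon^{-1}\big(PZ_k(w)+PZ_k(w')\big).$$

By Jensen's inequality, condition (a) of Lemma B4 holds with
$$\Lambda_k=K\varepsilon^{-1}\big(P(Z_k^2)\big)^{1/2},\qquad\Lambda=K\varepsilon^{-1}\big(P(M^2)\big)^{1/2},\qquad M=\max_jZ_j.$$
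For $f\ge0$ we have $\varepsilon E_jPf\le Pf$, so condition (b) holds with $r=\varepsilon^{-1/2}$. Since $P$ preserves means and contracts $L^2$, Lemma B2 gives
$$B\le K\varepsilon^{-3}\,C\,\Big(\|M^2\|\,\Big\|\sum_kZ_k^2\Big\|\Big)^{1/2}\le K\varepsilon^{-3}\delta C^3 .$$
Lemma B4 now gives the claim. ∎

**Part (ii).** We have $n\theta_\varepsilon(W)=P(H-F)$, and so
$$n(\hat\theta-\theta_\varepsilon(W))=(H-PH)+PF .$$
By (B5) and Lemma B1, $\|H-PH\|^2\le2\varepsilon V$. Combine this with Lemma B5 and $C^2\le V/c_0$.

**Part (i).** By (B1) and (B5),
$$\|F-PF\|^2\le\sum_{j,k}\|(1-P)D_kU_j\|^2\le\varepsilon\sum_{j,k,l}\|D_lD_kU_j\|^2 .$$
By Lemma B1, the terms with a repeated index contribute at most $3V$ to the last sum.

For distinct $j,k,l$, let $x_{klj}$ be the mass of consumers whose three best alternatives are $k$, $l$, and $j$, in that order. Let superscripts denote removed products. Checking each consumer separately gives
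$$Y_j-Y_j^{-k}-Y_j^{-l}+Y_j^{-k,-l}=x_{klj}+x_{lkj}.$$
The operator $D_lD_k$ annihilates the last three terms on the left. Thus $D_lD_kU_j=\alpha_jD_lD_k(x_{klj}+x_{lkj})$. Since $\sum_{l,j}x_{klj}\le Y_k$, the terms with distinct indices contribute at most
$$4A^2\sum_{k,l,j}Ex_{klj}^2\le4A^2\sum_kEY_k^2\le4A^2C^2 .$$
Hence $\|F-PF\|\le K\sqrt{\varepsilon V}$. Lemma B5 with $\varepsilon=\delta^{2/15}$ proves part (i).

Finally, consider either case along a subsequence on which $\sigma^2/V\to s^2\le1$. Since $\hat V/V\to1$ in probability, the studentized error converges in law to $sN$. The coverage claims follow because $P(|sN|\ge z_a)\le a$. ∎
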